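\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Op}{O_{\preceq}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\sfq}{\mathsf q}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfe}{\mathsf e}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Horizons for Universality of AMP via Complex Pinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how long state evolution remains valid for Approximate Message Passing (AMP) with polynomial nonlinearities of degree at most $D$ and a symmetric sub-Gaussian $N\times N$ matrix. There are two different horizons. The moments of the iterates follow state evolution for $\frac{\log N}{(2D-1)\log D}-O(\log\log N)$ iterations. Their laws and empirical moments follow it for $\frac{(1-o(1))\log N}{2\log\lambda_D}$ iterations, where $\lambda_D\in[D,2D+\frac12]$ is explicit. For every $D\ge2$, both leading constants are optimal over this class of instances. The best previous horizon was an unspecified small multiple of $\frac{\log N}{D\log D}$. The proof prescribes large complex values for a few coordinates of the iteration and uses Cauchy estimates to control their influence.
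\end{abstract}
\maketitle

\section{Introduction}

Approximate Message Passing (AMP) \cite{DMM} alternates multiplication by a random matrix with an entrywise nonlinearity. For a Gaussian matrix and a fixed number $t$ of iterations, the iterates are asymptotically Gaussian, with variances given by a scalar recursion known as \emph{state evolution} \cite{BM,Bol}. For fixed $t$ the same holds for many other ensembles; see \cite{BLM,CL,WZF} and the recent papers \cite{GJKP,DK}. Results for growing $t$ are mostly restricted to Gaussian matrices \cite{RV,LW,BHX,Ree}.

For non-Gaussian matrices, Han \cite{Han} proves entrywise universality with smooth Lipschitz nonlinearities for $t\ll(\log N/\log\log N)^{1/3}$. Jones and Pesenti \cite{JP} treat a linear iteration for $N^{\Omega(1)}$ steps. The work closest to ours is that of Kogan \cite{Kog}. For polynomials of degree at most $D$, with coefficients and state evolution variances bounded by $M$, \cite[Theorem 1.3]{Kog} states that moments of order $m\le\log\log N$ agree with state evolution up to an error $N^{-1/2+B/K_1}$ when
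\begin{equation}\label{eq:kogan}
t\le\frac{\log N}{K_1D\log\max\{D,M\}}.
\end{equation}
Here $B$ is absolute and $K_1>20$ is sufficiently large. That paper also argues, from the size of the moments, that the order $\log N/(D\log D)$ is sharp as $D\to\infty$.

\subsection*{Contributions}
We find the exact worst-case moment horizon for every $D\ge2$: the factor $K_1D$ in \eqref{eq:kogan} becomes $2D-1$, and no smaller factor is possible. The bound $M$ is not needed, and $m$ may be a power of $N$. We then show that the failure of the moments is caused by a rare event. In distribution and in probability, state evolution continues for order $\log N/\log D$ iterations, which is longer by a factor of order $D$. We find the optimal constant for this horizon too.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:pin} introduces pinned iterations. Section~\ref{sec:avg} proves a concentration bound for averages over coordinates. Section~\ref{sec:se} proves the theorems and constructs the counterexamples. Section~\ref{sec:sym} describes a case left open.

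\smallskip
We work in the setting of \cite{Kog}. Write $\|X\|_{\psi_2}=\inf\{c>0:\E e^{|X|^2/c^2}\le2\}$, and let $Z\sim\mathcal N(0,1)$.

\begin{defn}[AMP Instance]\label{def:amp}
An \textbf{AMP instance} $(A,\mathcal F,x^0,D)_N$, with $D\ge2$ and sub-Gaussian constant $K$, consists of the following.
\begin{itemize}
\item[(1)] A symmetric $A\in\mathbb R^{N\times N}$ with zero diagonal. The entries above the diagonal are independent and centered, with $\E A_{ij}^2=1/N$ and $\|\sqrt NA_{ij}\|_{\psi_2}\le K$.
\item[(2)] Nonzero real polynomials $\mathcal F=(f_s)_{s\ge0}$ of degree at most $D$, with $f_0(x)=x$.
\item[(3)] A vector $x^0\in\mathbb R^N$, independent of $A$, whose entries are independent and satisfy $\E(x_i^0)^2=\tau_0^2>0$ and $\|x_i^0\|_{\psi_2}\le K\tau_0$.
\end{itemize}
Everything except $K$ may depend on $N$.
\end{defn}

With $f_{-1}=0$, the iterates and the state evolution variances are
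\[
x_i^{s+1}=\sum_jA_{ij}f_s(x_j^s)-f_{s-1}(x_i^{s-1})\sum_jA_{ij}^2f_s'(x_j^s),\qquad \tau_{s+1}^2=\E f_s(\tau_sZ)^2 .
\]
Errors grow at a rate that can be read off from state evolution. Put $g_s(x)=f_s(\tau_sx)/\tau_{s+1}$ and
\[
\chi_s=\E g_s'(Z)^2,\qquad \nu_s=\tfrac12\E[(Z^2-1)g_s(Z)^2],\qquad \lambda=\sup_{s\ge0}\max\{\chi_s,\nu_s\}.
\]
Let $\zeta_D$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_{D+2}$. By Lemma~\ref{lem:lambda}, every instance satisfies
\[
1\le\lambda\le\lambda_D:=\tfrac12(\zeta_D^2-1),\qquad\text{and}\qquad D\le\lambda_D\le2D+\tfrac12 .
\]
In the next two theorems, $C$ is a sufficiently large absolute constant and $N\ge N_0(K)$. The first is our main result.

\begin{thm}\label{thm:mom}
Consider an AMP instance, and let $t,m\ge1$ be integers with
\begin{equation}\label{eq:momcond}
mD^t\le\frac{N^{1/(2D-1)}}{(\log N)^{C}},\qquad \delta:=(\log N)^{CD}\,\frac{m^{D+1/2}\lambda^t}{\sqrt N}\le1 .
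\end{equation}
Then for every $i\in[N]$,
\[
\big|\E(x_i^t)^m-\E(\tau_tZ)^m\big|\le\delta\,\E|\tau_tZ|^m .
\]
\end{thm}

\begin{thm}\label{thm:law}
Consider an AMP instance and $t\ge1$. Put $L=t+\log N$, and suppose that $\delta:=L^{CD}\lambda^t/\sqrt N\le1$. Then
\[
\max_i\sup_{y\in\mathbb R}\big|\P(x_i^t\le y)-\P(\tau_tZ\le y)\big|\le\delta .
\]
Moreover, for each $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$, with probability at least $1-e^{-L^4}$,
\[
\|x^t\|_\infty\le L^4\tau_t\qquad\text{and}\qquad\Big|\frac1N\sum_i\phi(x_i^t/\tau_t)-\E\phi(Z)\Big|\le\delta .
\]
\end{thm}

\begin{thm}\label{thm:sharp}
Fix a polynomial $f$ of degree $D\ge2$ with $\E f(Z)^2=1$, and let $f_s=f$ for $s\ge1$.
\begin{itemize}
\item[(i)] Suppose $\E f''(Z)\ne0$. Let $x^0=\one_N$, so that $\tau_s=1$ for all $s$. Let the $\sqrt NA_{ij}$, $i<j$, be i.i.d.\ with a fixed bounded law of mean $0$ and variance $1$ whose moments of orders $3$ and $D+1$ are nonzero. Then for every $\varepsilon>0$ and all large $N$,
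\[
\E(x_i^t)^2\ge\exp(D^t)\qquad\text{whenever}\qquad D^t\ge N^{1/(2D-1)+\varepsilon}.
\]
\item[(ii)] Suppose $\nu:=\frac12\E[(Z^2-1)f(Z)^2]>1$, and let $t=t_N$ satisfy $\nu^t/\sqrt N\to\infty$. There are a constant $v_*>1$ and two Gaussian initializations, with $\tau_t^2=1$ and $\tau_t^2=v_*$ respectively, such that for any matrix ensemble the total variation distance between the two laws of $x^t$ tends to $0$.
\end{itemize}
\end{thm}

For fixed $D$ and $m$, the first condition in \eqref{eq:momcond} reads
\[
t\le\frac{\log N}{(2D-1)\log D}-O(\log\log N).
\]
It implies $\delta\le N^{-1/10}$ for large $N$, because $\lambda_D\le D^{0.39(2D-1)}$. Theorem~\ref{thm:sharp}(i), which applies to any positively skewed two-point law, shows that $2D-1$ is optimal. In the range \eqref{eq:kogan} with $t\ge1$, both $(\log N)^D$ and $D^{Dt}$ are $N^{O(1/K_1)}$. So for large $K_1$, Theorem~\ref{thm:mom} recovers the bound of \cite[Theorem 1.3]{Kog}, also when $D$ grows.

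For $D=o(\log N/\log\log N)$, Theorem~\ref{thm:law} covers every
\[
t\le(1-\varepsilon)\frac{\log N}{2\log\lambda_D}.
\]
Truncating $x^m$ at $|x|=L^4$ shows that all fixed empirical moments of $x^t/\tau_t$ converge in probability in this range, which extends \cite[Theorem 1.4]{Kog}. Some $f$ has $\nu=\lambda_D$, and state evolution cannot be right for both instances in Theorem~\ref{thm:sharp}(ii). Hence this constant is optimal as well. For the monomial $f\propto x^D$ used in \cite[Section 4.3]{Kog}, we have $\lambda=\nu=D$, and the two instances are rescalings of each other. With a Gaussian start, its horizon in distribution is therefore $(1+o(1))\log N/(2\log D)$.

The proof is a cavity argument, related to the leave-one-out and leave-$k$-out methods of \cite{BHX,Han} and to the dynamical cavity method of \cite{DGPZ}. It avoids a hierarchy of derivative estimates by working on complex discs that shrink with time. Section~\ref{sec:avg} adapts the dyadic telescoping argument of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}, which builds on \cite{FV}. Theorem~\ref{thm:sharp}(ii) is an application of Le Cam's two-point method.

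\section{Pinning the AMP Iterates}\label{sec:pin}

\subsection*{Example: Self-Interaction}
Let $f_s(x)=x^2$ and $\theta=f_{s-1}(x_i^{s-1})$. Separate the direct contribution of $\theta$ by writing $x_j^s=w_j+A_{ij}\theta$. Then
\[
x_i^{s+1}=\sum_jA_{ij}w_j^2-\theta^2\sum_jA_{ij}^3 .
\]
The Onsager correction cancels the term linear in $\theta$, but it leaves a quadratic term. If $x_i^{s-1}$ has size $R$ and $f_{s-1}$ has degree $D$, then for skewed entries this term has size $R^{2D}/\sqrt N$. It exceeds $R$ once $R^2>N^{1/(2D-1)}$, and this is the origin of the exponent in Theorem~\ref{thm:mom}. The term is absent from the non-backtracking expansion in \cite[Lemma 2.2]{Kog}, so we work with the recursion directly and use no result of that paper.

\subsection{Normalization and parameters}
The recursion is unchanged when $x^s$ and $f_s$ are replaced by $x^s/\tau_s$ and $g_s$. From now on we assume $\tau_s=1$ and $f_s=g_s$.

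\begin{lem}\label{lem:lambda}
We have $\chi_s\le D$ and $-\frac12\le\nu_s\le\lambda_D$. The value $\lambda_D$ is attained by a polynomial of degree $D$. Also $D\le\lambda_D\le2D+\frac12$ and $\lambda_D\le D^{0.39(2D-1)}$.
\end{lem}

\begin{proof}
The orthonormal Hermite polynomials satisfy $h_k'=\sqrt k\,h_{k-1}$ and $xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$. Hence, if $\deg g\le D$ and $\E g(Z)^2=1$, then $\E g'(Z)^2\le D$ and $\E Z^2g(Z)^2\le4D+2$. Gauss quadrature at the zeros of $\mathrm{He}_{D+2}$ is exact in degree $2D+2$. It gives $\E Z^2g(Z)^2\le\zeta_D^2$, with equality for $g\propto\mathrm{He}_{D+2}(x)/(x^2-\zeta_D^2)$. The choice $g\propto x^D$ gives $\lambda_D\ge D$. The last claim follows from $\lambda_2=1+\sqrt6/2$ and, for $D\ge3$, from $\lambda_D\le2D+\frac12$.
\end{proof}

Fix an integer $T\ge0$ and real numbers $L\ge T+\log N$ and $p\ge L^5$. We write $X\preceq Y$, or $X=\Op(Y)$, if $|X|\le L^{cD}Y$ for an absolute constant $c$ and all $N\ge N_0(K)$. Put $H=L^{c_0D}$, where $c_0$ is a large absolute constant. Only finitely many exponents $c$ occur below, and none of them depends on $c_0$ or on the time index. We choose $c_0$ to exceed all of them by at least $1$, so that
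\[
X\preceq Y\quad\text{implies}\quad|X|\le HY/L .
\]
For $s\le T$ define
\begin{gather*}
\eta=\frac{p^{D-1/2}}{\sqrt N},\qquad\Gamma_s=\big((1+2/L)\lambda\big)^s\le e^2\lambda^s,\qquad b=L^{3D}(2L\sqrt p)^D,\\
\rho_s=\frac1H\sqrt{\frac N{\Gamma_s}},\qquad\kappa_s=H^4\Gamma_s\frac{p^{D/2}}{\sqrt N}.
\end{gather*}
Our standing assumption is
\begin{equation}\label{eq:master}
H^6\Gamma_T\eta\le1 .
\end{equation}
It gives $D\le\log N$, so that $T$, $\lambda$, $D!$ and $C_K^D$ are all $\preceq1$. Here $C_K$ denotes a constant depending only on $K$. Since $D\ge2$, we also have
\[
p\le p^{D/2},\qquad p^{(D+1)/2}\le\eta\sqrt N\le\sqrt N,\qquad b\preceq p^{D/2},\qquad b\le\rho_s/2 .
\]
By the Hermite expansion, the absolute values of the coefficients of $f_s$ sum to at most $(D+1)\sqrt{D!}$. Therefore
\begin{equation}\label{eq:poly}
|f_s^{(l)}(x)|\le L^{3D}\max\{1,|x|\}^{D-l}\qquad(x\in\C,\ l=0,1,2).
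\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product.

\subsection{Pinned systems}
We call the indices $i\in[N]$ \emph{sites}. The \emph{variables at $i$} are $x_i^0$ and $(A_{ik})_k$. The operator $\E_i$ integrates them out, and $\E_B=\prod_{i\in B}\E_i$. These operators commute.

\begin{defn}
A \textbf{history} is a vector $z=(\theta^r,\vartheta^r)_{0\le r\le T}\in\C^{2T+2}$, with norm $|z|=\|z\|_\infty$. A \textbf{pinning} $\omega$ is a set $S\subset[N]$ together with a deterministic history $(\theta_k^r,\vartheta_k^r)_r$ for each $k\in S$. We write $|\omega|$ for the largest norm of these histories, with $|\emptyset|=0$. Sites outside $S$ are \textbf{free}. The \textbf{pinned system} is defined by $u^{-1}=0$, by $(u_k^r,v_k^r)=(\theta_k^r,\vartheta_k^r)$ for $k\in S$, and, for free $j$, by
\[
u_j^r=f_r(x_j^r),\qquad v_j^r=f_r'(x_j^r),\qquad x_j^{r+1}=\sum_kA_{jk}u_k^r-u_j^{r-1}\sum_kA_{jk}^2v_k^r .
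\]
\end{defn}

The empty pinning gives AMP. For a free site $i$, let $\omega[i,z]$ be $\omega$ with $i$ also pinned at $z$. Denote its iterates by $x^r[i,z]$, $u^r[i,z]$ and $v^r[i,z]$. By induction, these are polynomials in $z$ of degree at most $(2D)^r$. The system $\omega[i,0]$ does not involve the variables at $i$. Define $X_i^0(z)=x_i^0$ and
\begin{equation}\label{eq:X}
X_i^{r+1}(z)=\sum_kA_{ik}u_k^r[i,z]-\theta^{r-1}\sum_kA_{ik}^2v_k^r[i,z],\qquad y_i^r=X_i^r(0),
\end{equation}
where $\theta^{-1}=0$. As $A_{ii}=0$, the polynomial $X_i^{r+1}$ involves only the coordinates of $z$ with time at most $r-1$. The other sites see $i$ only through its actual history $z_i=(u_i^r,v_i^r)_r$. Hence
\begin{equation}\label{eq:consistent}
u^r=u^r[i,z_i],\qquad x_i^r=X_i^r(z_i).
\end{equation}
When we work up to time $s$, we set the later coordinates of $z_i$ to zero.

\subsection{State evolution for complex vectors}
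For $w\in\C^N$ put
\[
\sfq(w)=\frac1N\sum_kw_k^2,\qquad\sfd(w)=\frac2N\sum_k(\operatorname{Im}w_k)^2,\qquad\sfe(w)=|\sfq(w)-1|+\sfd(w).
\]
Note that $\|w\|^2/N=\operatorname{Re}\sfq(w)+\sfd(w)$. Let $G_w=N^{-1/2}\sum_kZ_kw_k$, where the $Z_k$ are independent standard real Gaussians. Call $\phi:\C\to\C$ \emph{tame} if it is a polynomial in $(x,\bar x)$ of degree at most $2D$ with coefficients $\preceq1$.

\begin{lem}\label{lem:gauss}
If $\sfe(w)\le1$, then $\E\phi(G_w)=\E\phi(Z)+\Op(\sfe(w))$ for tame $\phi$, and
\begin{align*}
\E f_s(G_w)^2&=1+\nu_s(\sfq(w)-1)+\Op(\sfe(w)^2),\\
2\E(\operatorname{Im}f_s(G_w))^2&=\chi_s\sfd(w)+\Op(\sfe(w)^2).
\end{align*}
\end{lem}

\begin{proof}
By Wick's formula, $\E\phi(G_w)$ is a polynomial in $(\sfq,\bar\sfq,\operatorname{Re}\sfq+\sfd)$ of degree at most $D$, with coefficients $\preceq1$. This gives the first claim.

Likewise, for centered jointly Gaussian $X,Y$, real or complex, $\E f_s(X)f_s(Y)$ is one fixed polynomial in $(\E X^2,\E Y^2,\E XY)$. At $(1,1,1)$ its value is $1$. By Gaussian integration by parts, its gradient there is
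\[
\big(\tfrac12\E f_sf_s''(Z),\ \tfrac12\E f_sf_s''(Z),\ \E f_s'(Z)^2\big)=\big(\tfrac12(\nu_s-\chi_s),\ \tfrac12(\nu_s-\chi_s),\ \chi_s\big).
\]
Apply Taylor's formula with $(X,Y)=(G_w,G_w)$ and with $(X,Y)=(G_w,\bar G_w)$. Then use $2(\operatorname{Im}x)^2=|x|^2-\operatorname{Re}x^2$.
\end{proof}

\section{Averaging over Sites}\label{sec:avg}

We use three standard inequalities. The first two extend to complex coefficients by taking real and imaginary parts.
\begin{itemize}
\item \emph{Hoeffding} \cite[Proposition 2.6.1]{Ver}. Independent centered variables satisfy $\|\sum Y_k\|_{\psi_2}^2\le C\sum\|Y_k\|_{\psi_2}^2$.
\item \emph{Hanson--Wright} \cite[Theorem 6.2.1]{Ver}. If $\xi$ has independent centered entries with $\psi_2$ norm at most $K$, and $J$ is deterministic, then $|\xi^\top J\xi-\E\xi^\top J\xi|\le C_Kp\|J\|_F$ with probability at least $1-e^{-p}$.
\item \emph{Pinelis} \cite[Theorem 3.1]{Pin}. Let $d_1,\dots,d_n$ be martingale differences in a Hilbert space, $\alpha>0$, and $\psi(x)=e^x-1-x$. If the conditional expectation of each $\psi(\alpha\|d_k\|)$ given the past is at most $v$, then $\P(\|\sum d_k\|\ge r)\le2e^{-\alpha r+nv}$.
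\end{itemize}

\begin{lem}\label{lem:tail}
Let $Y_1,\dots,Y_n$, $n\le N$, be independent with $\|Y_k\|_{\psi_2}\le\sigma\le\sqrt L/2$. With probability at least $1-e^{-p}$, we have $\sum_k|Y_k|^2\one\{|Y_k|>L\}\le4\sigma^2p$.
\end{lem}

\begin{proof}
We have $\E\exp(|Y_k|^2\one\{|Y_k|>L\}/2\sigma^2)\le1+2e^{-L^2/2\sigma^2}\le1+1/N$. Multiply over $k$ and apply Markov's inequality.
\end{proof}

The next proposition will be applied once per iteration. For this reason it matters that it multiplies the failure probability only by a power of $N$.

\begin{prop}\label{prop:avg}
Let $I\subset[N]$. Let $u,u^{(i)}\in\C^N$ and $W_i\in[0,p^{D/2}]$, for $i\in I$, be functions of $(A,x^0)$. Assume that $u^{(i)}$ does not involve the variables at $i$, that $u_i^{(i)}=0$, and that $\E_i\exp(W_i^{2/D})\le2$. Let $\beta\ge1$ satisfy $\beta^2p^{D+1}\le N/H$. Suppose that on an event $\cG$,
\[
\|u\|,\|u^{(i)}\|\le2\sqrt N,\qquad\|u-u^{(i)}\|\le\beta W_i\qquad(i\in I).
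\]
Put $y_i=\sum_kA_{ik}u_k^{(i)}$, and let $\phi:\C\to\C$ be $1$-Lipschitz. Then, outside an event of probability at most $N^3(\P(\cG^c)+e^{-p})$,
\[
\frac1N\sum_{i\in I}\big(\phi(y_i)-\E_i\phi(y_i)\big)\preceq\beta\eta,\qquad\sum_{i\in I}|y_i|^2\one\{|y_i|>L^3\}\preceq\beta^2p^2 .
\]
\end{prop}

\begin{proof}
Project $u$ and each $u^{(i)}$ radially onto the ball of radius $2\sqrt N$. On $\cG$ this changes neither $y_i$ nor $\E_i\phi(y_i)$. So we may assume that $\|u\|,\|u^{(i)}\|\le2\sqrt N$ everywhere.

\smallskip
Step 1: Removing a block.
Let $B=\{i_1,\dots,i_n\}\subset I$ and $n_*=\max\{n,p^{D-1}\}$. Let $U^B$ be $\E_Bu$ with its coordinates in $B$ set to zero. We claim that
\begin{equation}\label{eq:block}
\|u-U^B\|\preceq\beta\sqrt{pn_*}
\end{equation}
outside an event of probability at most $2e^{-p}+10N^{3/2}\P(\cG^c)$.

Put $P_k=\E_{\{i_{k+1},\dots,i_n\}}$. Since $P_{k-1}=P_k\E_{i_k}$,
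\[
u-\E_Bu=\sum_k(P_k-P_{k-1})(u-u^{(i_k)}).
\]
Consider the martingale differences $d_k=\beta^{-1}(P_k-P_{k-1})[(u-u^{(i_k)})\one_\cG]$. With $W=W_{i_k}$, they satisfy $\|d_k\|\le P_kW+P_{k-1}W$. Take $\alpha=\frac14\sqrt{p/n_*}\le\frac14p^{1-D/2}$. Then $2\alpha W\le\frac12W^{2/D}$, and so
\[
\psi(2\alpha W)\le2\alpha^2W^2e^{W^{2/D}/2}\le2^{D+1}D!\,\alpha^2e^{W^{2/D}} .
\]
By convexity, $P_{k-1}\psi(\alpha\|d_k\|)\le P_{k-1}\psi(2\alpha W)\preceq\alpha^2$. As $n\alpha^2\le p$, Pinelis's inequality gives $\|\sum d_k\|\preceq p/\alpha=4\sqrt{pn_*}$ with probability at least $1-2e^{-p}$.

For $i\in B$ we have $|u_i|\le\|u-u^{(i)}\|$, hence $\E_B[|u_i|\one_\cG]\le\beta\E_BW_i\preceq\beta$. The remaining contributions to $\|u-U^B\|$ all contain $\one_{\cG^c}$, and their total expectation is at most $10N^{3/2}\P(\cG^c)$. Markov's inequality at level $1$ completes the proof of \eqref{eq:block}.

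\smallskip
Step 2: Telescoping.
Let $\ell=\lceil\log_2N\rceil$. For $0\le l\le\ell$, split $I$ into consecutive blocks of size $2^l$, the last one possibly smaller. These partitions are nested, and level $l$ has at most $2N/2^l$ blocks. For $i\in I$, put $U_i^0=u^{(i)}$ and $U_i^{\ell+1}=0$. For $1\le l\le\ell$, put $U_i^l=U^B$, where $B$ is the level-$l$ block containing $i$. Define
\[
Y_i^l=\sum_kA_{ik}(U_i^l)_k,\qquad\Delta_i^l=Y_i^l-Y_i^{l+1},\qquad\text{so that}\quad y_i=\sum_{l=0}^{\ell}\Delta_i^l .
\]
Fix a block $B$ of level $l$. The vectors $U_i^l$ and $U_i^{l+1}$ are the same for all $i\in B$. They vanish on $B$ and do not involve the variables at $B$. Condition on all other variables. Then the pairs $(Y_i^l,Y_i^{l+1})$, $i\in B$, are independent, and expectations of functions of the $i$th pair are given by $\E_i$. Moreover $\|\Delta_i^l\|_{\psi_2}\le C_K\sigma_B$, where $\sigma_B=\|U_i^l-U_i^{l+1}\|/\sqrt N\le4$. By Hoeffding's inequality and Lemma~\ref{lem:tail}, with probability at least $1-2e^{-p}$,
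\begin{equation}\label{eq:perblock}
\sum_{i\in B}(1-\E_i)\big[\phi(Y_i^l)-\phi(Y_i^{l+1})\big]\preceq\sqrt{p2^l}\,\sigma_B,\qquad\sum_{i\in B}|\Delta_i^l|^2\one\{|\Delta_i^l|>L\}\preceq p\sigma_B^2 .
\end{equation}

\smallskip
Step 3: Summing over blocks.
Outside an event of the stated probability, $\cG$ holds, and \eqref{eq:block} and \eqref{eq:perblock} hold for all blocks. Then
\[
\sigma_B^2\preceq\beta^2p\max\{2^l,p^{D-1}\}/N .
\]
For $l=0$ this uses $W_i\le p^{D/2}$, and for $l=\ell$ it is trivial. Bound the maximum by $2^lp^{D-1}$ and sum the first estimate in \eqref{eq:perblock} over blocks and levels. The result is $\preceq\beta p^{(D+1)/2}\sqrt N\le N\beta\eta$, which is the first claim.

If $2^l\le p^{D-1}$, the second sum in \eqref{eq:perblock} is $\preceq\beta^2p^{D+1}/N\le1/H$. It therefore vanishes, since any nonzero term exceeds $L^2$. The other levels contribute $\preceq\beta^2p^2$ in total. Finally, $|y_i|>L^3$ forces $|\Delta_i^l|\ge|y_i|/(\ell+1)>L$ for some $l$. This gives the second claim.
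\end{proof}

\section{State Evolution for Symmetric AMP}\label{sec:se}

We use an induction on time that treats all suitable pinnings at once. It controls two things: the self-interaction $x_i^s-y_i^s$, and the distance $\sfe(u^s)$ from state evolution.

\subsection{The induction hypothesis}

\begin{defn}
A pinning is \textbf{$s$-admissible} if $|S|\le T-s$ and $|\omega|\le\rho_s$. Let $\cG_s(\omega)$ be the event that the following hold for all $r\le s$.
\begin{itemize}
\item[(G1)] $|y_i^r|\le L\sqrt p$ for all free $i$, and $\sum_{i\notin S}|y_i^r|^2\one\{|y_i^r|>L^3\}\le H^3\Gamma_rp^2$.
\item[(G2)] $|\partial_{\theta^l}X_i^r(z)|\le\kappa_r$ and $|\partial_{\vartheta^l}X_i^r(z)|\le\kappa_r/H$ for all free $i$, all $l$, and all $|z|\le b$.
\item[(G3)] $\sfe(u^r)\le\epsilon_r:=\Gamma_r(H|\omega|^2/N+H^5\eta)$, and $\frac1N\sum_{i\notin S}|v_i^r|^2\le(1+1/L)\lambda$.
\end{itemize}
\end{defn}

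\begin{prop}\label{prop:main}
Assume \eqref{eq:master}. Then $\P(\cG_s(\omega)^c)\le e^{-p/2}$ for all $s\le T$ and all $s$-admissible $\omega$.
\end{prop}

If $\omega$ is $s$-admissible, then $\epsilon_r\le2/H$ for $r\le s$. So (G3) gives $\|u^r\|\le2\sqrt N$ and $\|v^r\|\preceq\sqrt N$. Note also that the event $\cG_s(\omega[i,0])$ does not involve the variables at $i$.

\begin{lem}\label{lem:cons}
Suppose (G1) and (G2) hold for $r\le s$. For free $i$, put $M_i=\max\{1,|y_i^0|,\dots,|y_i^s|\}$. Call $i$ \textbf{light} if $M_i\le L^3$, and \textbf{heavy} otherwise. Then for $r\le s$,
\[
x_i^r-y_i^r\preceq H^4\Gamma_s\eta M_i,\qquad|x_i^r|\le2M_i,\qquad|u_i^r|,|v_i^r|\le L^{3D}(2M_i)^D\le b .
\]
Moreover,
\[
\frac1N\sum_{i\text{ heavy}}M_i^{2D}\le\eta,\qquad\frac1N\sum_{i\text{ heavy}}M_i^D\preceq\frac{\kappa_s}H .
\]
\end{lem}

\begin{proof}
We induct on $r$, starting from $x_i^0=y_i^0$. By \eqref{eq:consistent}, (G2) and the bounds at earlier times,
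\[
x_i^r-y_i^r\preceq\kappa_sM_i^D\preceq\kappa_sp^{(D-1)/2}M_i=H^4\Gamma_s\eta M_i\le M_i/H^2 .
\]
Hence $|x_i^r|\le2M_i$, and \eqref{eq:poly} bounds $u_i^r$ and $v_i^r$. For $2\le n\le2D$, (G1) gives $\sum_{\text{heavy}}M_i^n\preceq H^3\Gamma_sp^{n/2+1}$. For $n=2D$ use $p^{D+1}/N\le\eta^2$, and for $n=D$ use $p\le\sqrt N$.
\end{proof}

\subsection{Bounding the linear response}
Fix a pinning and $1\le r\le s$. Add $h_k$ to the formula for $x_k^r$ at each free site $k$. Let $J^r=(\partial u_j^s/\partial h_k)_{j,k\notin S}$, evaluated at $h=0$. Thus $J^s=\operatorname{diag}(v_j^s)$. For earlier times the trace is small.

\begin{lem}\label{lem:trace}
Let $\omega$ be $s$-admissible and $1\le r<s$. On $\cG_s(\omega)$,
\[
\frac1N|\tr J^r|\le(1+1/L)\lambda\kappa_s+\Op(\kappa_s/H).
\]
\end{lem}

\begin{proof}
Fix a free $j$, and let only $h_j$ be nonzero. As in \eqref{eq:consistent}, we have $x_j^n=X_j^n(z_j)+h_j\one\{n=r\}$. So the derivatives $\dot x_j^n=\partial x_j^n/\partial h_j$ vanish for $n<r$, and $\dot x_j^r=1$. For $r<n\le s$,
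\[
\dot x_j^n=\sum_{l=r}^{n-1}c_{nl}\dot x_j^l,\qquad c_{nl}=\partial_{\theta^l}X_j^n(z_j)f_l'(x_j^l)+\partial_{\vartheta^l}X_j^n(z_j)f_l''(x_j^l).
\]
By (G2) and Lemma~\ref{lem:cons}, $\bar c:=\max|c_{nl}|\preceq\kappa_sM_j^{D-1}\preceq H^{-2}$. Hence $T\bar c\le\frac12$, and by induction $|\dot x_j^n|\le2\bar c\le1$ for $n>r$. If $j$ is light, then $\bar c\preceq\kappa_s\le H^{-2}$, and so
\[
|\dot x_j^s|\le|c_{sr}|+2T\bar c^2\le\kappa_s|v_j^r|+\Op(\kappa_s/H).
\]
Now $\tr J^r=\sum_jv_j^s\dot x_j^s$. By Cauchy--Schwarz and (G3), $\frac1N\sum_{j\notin S}|v_j^s||v_j^r|\le(1+1/L)\lambda$, which handles the light sites. The heavy sites contribute $\preceq\frac1N\sum_{\text{heavy}}M_j^D\preceq\kappa_s/H$.
\end{proof}

\subsection{Closing the induction}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\pi_s=e^{-p}+\sup_\omega\P(\cG_s(\omega)^c)$, where the supremum is over $s$-admissible pinnings. We show that
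\[
\pi_0\le e^{2L^3-p},\qquad\pi_{s+1}\le e^{2L^3}\pi_s .
\]
This suffices, since $T+1\le L$ and $p\ge L^5$.

At time $0$, (G2) is trivial, and (G1) follows from sub-Gaussian tails and Lemma~\ref{lem:tail}. Bernstein's inequality for $\sum(x_i^0)^2$ gives $\sfe(u^0)\preceq\eta+|\omega|^2/N$. Also $v_i^0=1$ at free sites. This gives (G3), and the total failure probability is at most $2Ne^{-p}$.

Now fix an $(s+1)$-admissible $\omega$. Below, $i$ ranges over its free sites.

\smallskip
Step 1: Bounds on a polydisc.
Put $n=2T+2$ and $d=(2D)^T$. Let $\mathcal Z$ be the set of histories whose coordinates are all $\rho_s$ times a $(7nd)$th root of unity. Then $|\mathcal Z|\le e^{L^3}$. For a vector-valued polynomial of degree at most $d$, the supremum of its norm over $|z|\le\rho_s$ is at most twice the maximum over $\mathcal Z$. Indeed, the supremum is attained on the torus. By Bernstein's inequality for trigonometric polynomials, moving to the nearest point of $\mathcal Z$ changes the value by at most $\pi/7$ times the supremum.

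Let $\cG$ be the intersection of $\cG_s(\omega)$ and all the events $\cG_s(\omega[i,z])$ with $z\in\mathcal Z\cup\{0\}$. All these pinnings are $s$-admissible, so $\P(\cG^c)\le3Ne^{L^3}\pi_s$. On $\cG$,
\begin{equation}\label{eq:disc}
\|u^s[i,z]\|\le4\sqrt N,\qquad\|v^s[i,z]\|\preceq\sqrt N\qquad\text{for all }|z|\le\rho_s .
\end{equation}
In the remaining steps we discard events of total probability at most $N^4(\P(\cG^c)+e^{-p})$. This gives the claimed recursion for $\pi_s$.

Applying Lemma~\ref{lem:tail} to $(\sqrt NA_{ik})_k$ and using $p^2\le N$, we may assume that
\begin{equation}\label{eq:row}
\sum_kA_{ik}^4\preceq\frac1N,\qquad\sum_kA_{ik}^2|w_k|^2\preceq\frac{\|w\|^2+p\|w\|_\infty^2}N\quad\text{for all }w\in\C^N .
\end{equation}
In particular, $\sum_kA_{ik}^2\preceq1$ and $A_{ik}^2\preceq p/N$.

\smallskip
Step 2: Proof of (G2) at time $s+1$.
Cauchy--Schwarz in \eqref{eq:X}, together with \eqref{eq:disc} and \eqref{eq:row}, gives $X_i^{s+1}(z)\preceq\sqrt N$ for $|z|\le\rho_s$. By Cauchy's estimates, all second derivatives are $\preceq\sqrt N/\rho_s^2$ on $|z|\le\rho_s/2$. Hence every first derivative satisfies
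\begin{equation}\label{eq:second}
\partial X_i^{s+1}(z)-\partial X_i^{s+1}(0)\preceq b\sqrt N/\rho_s^2\preceq\kappa_s/H^2\qquad(|z|\le b).
\end{equation}

It remains to bound the derivatives at $0$. Let $J^r$ be the response matrices of the system $\omega[i,0]$. They do not involve the variables at $i$. Let $a$ and $\hat u^l$ be the restrictions of $(A_{ik})_k$ and $u^l[i,0]$ to the free sites of that system. Pinning $i$ at $z$ instead of $0$ adds $a_k\theta^{r-1}-a_k^2\vartheta^{r-1}u_k^{r-2}$ to the formula for $x_k^r$. So for $1\le r\le s$,
\begin{align}
\partial_{\theta^{r-1}}X_i^{s+1}(0)&=a^\top J^ra-\one\{r=s\}\sum_kA_{ik}^2v_k^s[i,0],\label{eq:dtheta}\\
\partial_{\vartheta^{r-1}}X_i^{s+1}(0)&=-a^\top J^r(a\circ a\circ\hat u^{r-2}).\label{eq:dvartheta}
\end{align}
All other first derivatives vanish.

On $\cG$, Cauchy's estimate and \eqref{eq:disc} give $\|J^ra\|\le4\sqrt N/\rho_s=4H\sqrt{\Gamma_s}$. On the other hand,
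\[
\E_i\|J^ra\|^2=\|J^r\|_F^2/N,\qquad\E_i\|J^ra\|^4\le C_K\|J^r\|_F^4/N^2 .
\]
By the Paley--Zygmund inequality, $\|J^ra\|\ge\|J^r\|_F/(2\sqrt N)$ with conditional probability at least $1/C_K$. Therefore
\[
\P\big(\|J^r\|_F>8H\sqrt{N\Gamma_s}\big)\le C_K\P(\cG^c).
\]
Apply Hanson--Wright conditionally to $J^r$ and to $\overline{J^r}(J^r)^\top$. We may then assume that
\[
a^\top J^ra-\frac1N\tr J^r\preceq pH\sqrt{\Gamma_s/N}\le\kappa_s/H^3,\qquad\|(J^r)^\top a\|\preceq H\sqrt{p\Gamma_s}.
\]

For $r<s$, Lemma~\ref{lem:trace} now bounds \eqref{eq:dtheta} in modulus by $(1+1/L)\lambda\kappa_s+\Op(\kappa_s/H)$. For $r=s$, the contributions of the free sites cancel exactly. What remains is $-\sum_{k\in S}A_{ik}^2\vartheta_k^s\preceq p/\sqrt N\le\kappa_s/H^4$.

By Lemma~\ref{lem:cons}, $\|\hat u^{r-2}\|_\infty\le b$. So \eqref{eq:row} gives $\|a\circ\hat u^{r-2}\|^2\preceq1+p^{D+1}/N\le2$. Hence \eqref{eq:dvartheta} is $\preceq H\sqrt{p\Gamma_s}\sqrt{p/N}\le\kappa_s/H^3$. Adding \eqref{eq:second} and recalling that $\kappa_{s+1}=(1+2/L)\lambda\kappa_s$, we obtain (G2).

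\smallskip
Step 3: Proof of (G1) at time $s+1$.
We have $y_i^{s+1}=\sum_kA_{ik}u_k^s[i,0]$. Hoeffding's inequality, applied conditionally, allows us to assume $|y_i^{s+1}|\le L\sqrt p$.

On $\cG$, apply the Schwarz lemma to $\zeta\mapsto u^s[i,\zeta z_i]-u^s[i,0]$. By \eqref{eq:consistent}, \eqref{eq:disc} and Lemma~\ref{lem:cons} at time $s$,
\[
\|u^s-u^s[i,0]\|\le8\sqrt N|z_i|/\rho_s\le\beta W_i,
\]
where
\[
W_i=(M_i/L)^D\one_\cG\le p^{D/2},\qquad\beta=8L^{3D}(2L)^DH\sqrt{\Gamma_s}.
\]
The variable $W_i$ vanishes off $\cG_s(\omega[i,0])$. On that event, each $y_i^r$ with $r\le s+1$ has $\psi_2$ norm at most $C_K$ under $\E_i$. Hence, under $\E_i$,
\begin{equation}\label{eq:Mpsi}
\big\|\max\{1,|y_i^0|,\dots,|y_i^{s+1}|\}\big\|_{\psi_2}\le C_K\sqrt{\log(T+2)}\le\sqrt L .
\end{equation}
It follows that $\E_i\exp(W_i^{2/D})\le2$. Also $\beta^2p^{D+1}/N\preceq H^2\Gamma_s\eta^2\le H^{-10}$. So Proposition~\ref{prop:avg} applies with $I=[N]\setminus S$, $u=u^s$ and $u^{(i)}=u^s[i,0]$. Its second bound is $\preceq H^2\Gamma_sp^2$, which gives (G1).

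\smallskip
Step 4: Proof of (G3) at time $s+1$.
Lemma~\ref{lem:cons} is now available at time $s+1$. Let $\phi$ be tame. Let $\tilde\phi$ be $\phi$ composed with the radial projection onto $\{|x|\le L^3\}$; its Lipschitz constant is $\preceq1$. Treating light and heavy sites separately, and then applying Proposition~\ref{prop:avg}, we get
\[
\frac1N\sum_{i\notin S}\phi(x_i^{s+1})=\frac1N\sum_{i\notin S}\tilde\phi(y_i^{s+1})+\Op(H^4\Gamma_s\eta)=\frac1N\sum_{i\notin S}\E_i\tilde\phi(y_i^{s+1})+\Op(H^4\Gamma_s\eta).
\]
By sub-Gaussian tails, replacing $\tilde\phi$ by $\phi$ inside $\E_i$ costs $\Op(1/N)$. Next put $w=u^s[i,0]$, and replace the $A_{ik}$ one at a time by $Z_k/\sqrt N$, as in Lindeberg's method. All intermediate sums have $\psi_2$ norm at most $C_K$. So a third-order Taylor expansion gives
\[
\E_i\phi(y_i^{s+1})-\E\phi(G_w)\preceq N^{-3/2}\sum_k|w_k|^3\preceq\frac b{\sqrt N}+\frac{|\omega|^3}{N^{3/2}}\preceq\eta+\frac{|\omega|^2}N .
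\]
Here and in the next display, $\E$ integrates only the $Z_k$. Altogether,
\begin{equation}\label{eq:avg}
\frac1N\sum_{i\notin S}\phi(x_i^{s+1})=\frac1N\sum_{i\notin S}\E\phi(G_{u^s[i,0]})+\Op(\epsilon_s/H).
\end{equation}

Since $|\omega[i,0]|=|\omega|$, we have $\sfe(u^s[i,0])\le\epsilon_s\le2/H$ on $\cG$. Use \eqref{eq:avg} and Lemma~\ref{lem:gauss} with $\phi=f_{s+1}^2$ and with $\phi=2(\operatorname{Im}f_{s+1})^2$. The pinned sites add an error $\preceq(1+|\omega|^2)/N$. We obtain
\begin{align*}
\sfq(u^{s+1})-1&=\frac{\nu_{s+1}}N\sum_{i\notin S}\big(\sfq(u^s[i,0])-1\big)+\Op(\epsilon_s/H),\\
\sfd(u^{s+1})&=\frac{\chi_{s+1}}N\sum_{i\notin S}\sfd(u^s[i,0])+\Op(\epsilon_s/H).
\end{align*}
Thus $\sfe(u^{s+1})\le(\lambda+2/L)\epsilon_s\le\epsilon_{s+1}$. Finally, $\phi=|f_{s+1}'|^2$ gives $\frac1N\sum_{i\notin S}|v_i^{s+1}|^2=\chi_{s+1}+\Op(1/H)$. This proves (G3).
\end{proof}

To pass to moments, we must control the event on which the iteration escapes. An early escape has more time to grow, but Proposition~\ref{prop:main} gives a smaller probability bound for it.

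\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Condition \eqref{eq:momcond} gives $t\le\log N$, so we take $L=2\log N$.

\smallskip
Step 1: We show that $\E|x_i^t|^{2m}\le2N^{2m}$.
For $0\le s\le t$, take $T=s$ and $p=p_s:=L^5mD^{t-s}$. Since $\lambda\le D^{D-1/2}$,
\[
H^6\Gamma_s\eta\le e^2H^6(L^5mD^t)^{D-1/2}/\sqrt N\le1
\]
when $C$ is large. Proposition~\ref{prop:main} and Lemma~\ref{lem:cons} then give $\P(\|x^s\|_\infty>N)\le e^{-p_s/2}$.

Put $h_r=\max\{1,\|x^r\|_\infty\}$ and $h_{-1}=h_{-2}=1$. Let $V=2N^3(1+\max_{j,k}|A_{jk}|)^2+\|x^0\|_\infty$. By \eqref{eq:poly} and $L^{3D}\le N$, we have $h_{r+1}\le V\max\{h_r^D,h_r^{D-1}h_{r-1}^D\}$ for $r\ge-1$. Hence
\[
Vh_{r+1}\le\max\{(Vh_r)^D,\ (Vh_r)^{D-1}(Vh_{r-1})^D\}.
\]
Let $\mathcal B_s$ be the event that $s$ is the first time with $h_s>N$. On $\mathcal B_s$, induction on $k\ge0$ gives $Vh_{s-2+k}\le(VN)^{D^k}$. Sub-Gaussian tails give $\E(VN)^q\le N^{5q}$ for $1\le q\le N$, and $4mD^{t+2}\le N$. By Cauchy--Schwarz,
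\[
\E\big[|x_i^t|^{2m};\mathcal B_s\big]\le N^{10mD^{t-s+2}}e^{-p_s/4}\le1 .
\]
Sum over $s\le t$. Off these events $|x_i^t|\le N$, which proves the claim.

\smallskip
Step 2: Moments of $y=y_i^t$.
Now take $T=t$ and $p=L^5m$, and put $\epsilon=H^5\Gamma_t\eta$. For large $C$ we have $L^3m\epsilon\le\delta\le1$. Let $\mathcal E=\cG_{t-1}(\emptyset[i,0])$. On $\mathcal E$, the real vector $w=u^{t-1}[i,0]$ satisfies
\[
\big|\|w\|^2/N-1\big|\le\epsilon,\qquad\|w\|_\infty\sqrt{m/N}\le b\sqrt{p/N}\le\epsilon .
\]
For complex $\zeta$ with $|\zeta|^2\le m+1$, expand each $\log\E_ie^{\zeta A_{ik}w_k}$ to second order. This gives $\E_ie^{\zeta y}=e^{\zeta^2/2}(1+O_K(m\epsilon))$. For $n\in\{m,m+1\}$, Cauchy's formula on $|\zeta|=\sqrt n$ yields
\begin{equation}\label{eq:ymom}
|\E_iy^n-\E Z^n|\le C_Km\epsilon\,\frac{n!}{n^{n/2}}\int_0^{2\pi}e^{\frac n2\cos2\varphi}\,d\varphi\le C_Km\epsilon\,\E|Z|^n .
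\end{equation}
The last step uses Stirling's formula: the integral is $O(e^{n/2}/\sqrt n)$, and $\E|Z|^n\asymp(n/e)^{n/2}$. Taking the even value of $n$ and using Jensen's inequality, we also get $\E_i|y|^m=O(\E|Z|^m)$ on $\mathcal E$.

\smallskip
Step 3: Comparison.
On $\mathcal E'=\mathcal E\cap\cG_t(\emptyset)$, Lemma~\ref{lem:cons} gives $|x_i^t-y|\le\epsilon M_i$. Therefore
\[
|(x_i^t)^m-y^m|\le m\epsilon M_i(|y|+\epsilon M_i)^{m-1}.
\]
By \eqref{eq:Mpsi}, $\E_iM_i^m\le L^m\E|Z|^m$ on $\mathcal E$. Since $m\epsilon L\le1$, the inequalities of H\"older and Minkowski show that $\E_i$ of the right side is $O(m\epsilon L\,\E|Z|^m)$ on $\mathcal E$.

Finally, $\P(\mathcal E'^c)\le2e^{-p/2}$ and $\E[y^{2m};\mathcal E]\le(C_Km)^m\le N^{2m}$. By Step 1 and Cauchy--Schwarz,
\[
\E\big[|x_i^t|^m;\mathcal E'^c\big]+\E\big[|y|^m;\mathcal E\setminus\mathcal E'\big]+\P(\mathcal E^c)\E|Z|^m\le N^{-1}\E|Z|^m .
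\]
Together with \eqref{eq:ymom}, this bounds the total error by $L^3m\epsilon\,\E|Z|^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $T=t$ and $p=L^5$, so that \eqref{eq:master} holds for large $C$. Put $\epsilon=H^5\Gamma_t\eta$. On $\cG_t(\emptyset)$, Lemma~\ref{lem:cons} gives $\|x^t\|_\infty\le L^4$ and $|x_i^t-y_i^t|\le L^4\epsilon$.

On $\cG_{t-1}(\emptyset[i,0])$ and under $\E_i$, the variable $y_i^t$ is a sum of independent centered terms. Its variance is within $\epsilon$ of $1$, and the third absolute moments of the terms sum to at most $C_Kb/\sqrt N\le\epsilon$. By the Berry--Esseen theorem and its Wasserstein version \cite[Chapter 3]{CGS}, its law is within $O(\epsilon)$ of $\mathcal N(0,1)$ in both the Kolmogorov and the $1$-Wasserstein distance. This proves the first claim. It also shows that $\E_i\phi(y_i^t)=\E\phi(Z)+O(\epsilon)$.

Apply Proposition~\ref{prop:avg} to $x\mapsto\phi(\operatorname{Re}x)$ exactly as in Step 3 of the proof of Proposition~\ref{prop:main}, with $s=t-1$. It gives $|\frac1N\sum_i(1-\E_i)\phi(y_i^t)|\le\epsilon$ outside an event of probability at most $e^{2L^3}\pi_{t-1}\le e^{-p/2}$. The total failure probability is at most $(N+2)e^{-p/2}\le e^{-L^4}$.
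\end{proof}

\subsection{Counter Examples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
We make $x_1^1$ moderately large, and show that its self-interaction sets off doubly exponential growth.

Let $\alpha_*=1/(4D-2)$. For an integer $k\ge1$ and $0\le l\le k$, put $\alpha_l=\alpha_*+(2D)^{l-k}(\frac25-\alpha_*)$. This sequence is increasing, and
\[
\alpha_{l+1}=2D\alpha_l-\tfrac12,\qquad\alpha_k=\tfrac25,\qquad D\alpha_{k-1}=\tfrac9{20}.
\]
Fix $k$ so large that $2\alpha_0\le1/(2D-1)+\varepsilon$, and let $R=N^{\alpha_0}$. Write $a_j=A_{1j}$ and $\xi=\sqrt Na$. Let $\mathbb Q$ have density $\prod_{j\ge2}(1+R\xi_j/\sqrt N)$ with respect to $\P$. Under $\mathbb Q$, the $\xi_j$, $j\ge2$, are i.i.d.\ with mean $R/\sqrt N$. The minor $(A_{ij})_{i,j\ge2}$ keeps its law and is independent of them. The density has second moment at most $e^{R^2}$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:tilt}
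\P(E)\ge\mathbb Q(E)^2e^{-R^2}\quad\text{for every event }E .
\end{equation}
All estimates below hold with $\mathbb Q$-probability tending to $1$. Constants may depend on $f$, $k$ and the entry law. We write $X=\Ot(Y)$ if $\mathbb Q(|X|>N^\gamma Y)\to0$ for every $\gamma>0$. We use the standard bound $\|A\|_{\rm op}=O(1)$ \cite[Corollary 4.4.8]{Ver}, which holds under $\mathbb Q$ because $\|a\|=O(1)$.

\smallskip
Step 1: The self-interaction at a fixed time $s$.
For $j\ge2$, the recursion shows that $x_j^s[1,z]$, $u_j^s[1,z]$ and $v_j^s[1,z]$ are polynomials in the variables $\theta^r/\sqrt N$ and $\vartheta^r/N$. As in \cite{BLM}, each coefficient is a fixed linear combination of sums over the labelings of a rooted tree. The root has label $j$, and the other labels range over $\{2,\dots,N\}$. Each edge carries an entry of the minor or its square, and each vertex carries a power of an entry of $\xi$.

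These sums have bounded moments given $\xi$. Indeed, a power of such a sum is again such a sum, say of total degree $e$ in the minor. A labeling has nonzero expectation only if each entry that occurs in it occurs at least twice. By connectedness it then uses at most $e/2$ labels besides $j$, and each labeling contributes $O(N^{-e/2})$. So all coefficients are $\Ot(1)$, simultaneously for all $j$. In particular,
\begin{equation}\label{eq:bulk}
\sup_{|z|\le\sqrt N}\max_{j\ge2}|x_j^s[1,z]|=\Ot(1).
\end{equation}
By \eqref{eq:X}, a monomial of degree $n$ in $\theta$ and $n'$ in $\vartheta$ has coefficient $\Ot(N^{(1-n)/2-n'})$ in $X_1^{s+1}$. For three kinds of monomials we need more.
\begin{itemize}
\item The constant term $\sum_ja_ju_j^s[1,0]$ is $\Ot(R)$, by Chebyshev's inequality given the minor. For $s=0$ it equals $x_1^1=(1+o(1))R$.
\item By \eqref{eq:dtheta}, the coefficient of $\theta^{r-1}$ is $0$ for $r=s$, and is $a^\top J^ra$ for $r<s$. Use Proposition~\ref{prop:main} and Lemma~\ref{lem:trace} for $\emptyset[1,0]$, with $T=s+1$, $L=2\log N$ and $p=L^5$. They concern only the minor, and give $\tr J^r=\Ot(\sqrt N)$. Also $\|J^r\|_{\rm op}=\Ot(1)$, since $J^r$ is a fixed sum of products of the minor, its entrywise square, and diagonal matrices with entries $\Ot(1)$. The mean of $a$ has norm at most $R/\sqrt N$. Centering $a$ and applying Hanson--Wright gives $a^\top J^ra=\Ot(R/\sqrt N)$.
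\item For $s\ge1$, the variable $\theta^{s-1}$ enters $x_j^s[1,z]$ only through the term $a_j\theta^{s-1}$. So the coefficient of $(\theta^{s-1})^2$ is $-\frac12\sum_ja_j^3f''(x_j^s[1,0])$. By \eqref{eq:avg} for $\emptyset[1,0]$ and Lemma~\ref{lem:gauss}, $\frac1N\sum_jf''(x_j^s[1,0])\to\E f''(Z)$. By Chebyshev's inequality, the coefficient is $(c_*+o(1))/\sqrt N$, where $c_*=-\frac12\E\xi_2^3\,\E f''(Z)\ne0$.
\end{itemize}
Let $R\le\Theta'\le\Theta\le\sqrt N$. Suppose $|\theta^{s-1}|\le\Theta$, and that all other coordinates of $z$ with time at most $s-1$ are bounded by $\Theta'$. Then, uniformly in such $z$,
\begin{equation}\label{eq:self}
X_1^{s+1}(z)=(c_*+o(1))\frac{(\theta^{s-1})^2}{\sqrt N}+\Ot\Big(R+\frac{\Theta\Theta'}{\sqrt N}+\frac{\Theta^3}N\Big).
\end{equation}

\smallskip
Step 2: Amplification.
We claim that for $0\le l\le k$,
\[
|x_1^{2l+1}|\asymp N^{\alpha_l},\qquad x_1^{2l+2}=\Ot(N^{\alpha_l}).
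\]
For $l=0$, use $x_1^1=(1+o(1))R$ and \eqref{eq:self} with $s=1$ and $\Theta=\Theta'=R$. Suppose the claim holds up to some $l<k$. Then $|u_1^{2l+1}|\asymp N^{D\alpha_l}\le N^{9/20}$. The number $R$ and all other coordinates of $z_1$ up to time $2l+1$ are smaller than this by a power of $N$. So \eqref{eq:self} with $s=2l+2$ gives $|x_1^{2l+3}|\asymp N^{\alpha_{l+1}}$. With $s=2l+3$ and $\Theta=\Theta'=N^{D\alpha_l+\gamma}$ for arbitrarily small $\gamma$, it gives $x_1^{2l+4}=\Ot(N^{\alpha_{l+1}})$. This proves the claim.

Put $\delta_0=N^{-1/(10D)}$. For a time $s$, write $\theta=u_1^{s-1}$ and $B_s=\theta/\sqrt N$. Call $s$ \emph{dominated} if
\[
|B_s|\ge N^{1/4},\qquad\|u^{s-1}-\theta e_1\|\le\delta_0|\theta|,\qquad\|x^s/B_s-\xi\|_{2D}\le\delta_0N^{1/(2D)}.
\]
We check that $s_0=2k+2$ is dominated. First, $|B_{s_0}|\asymp N^{2D/5-1/2}\ge N^{3/10}$. The history of site $1$ up to time $2k$ is $\Ot(N^{9/20})$. Its values at time $s_0-1$ enter $x_j^{s_0}$ only through $a_j\theta-a_j^2v_1^{s_0-1}u_j^{s_0-2}$. Hence \eqref{eq:bulk} gives, uniformly in $j\ge2$,
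\[
u_j^{s_0-1}=\Ot(1),\qquad x_j^{s_0}/B_{s_0}-\xi_j=\Ot(N^{-3/10}).
\]
Also $x_1^{s_0}/B_{s_0}=\Ot(N^{(9-4D)/10})$, and $(9-4D)/10<2/(5D)$ for $D\ge2$. Since $\delta_0N^{1/(2D)}=N^{2/(5D)}$, all three conditions hold.

\smallskip
Step 3: Domination persists.
Powers of $\xi$ are taken entrywise. With $\mathbb Q$-probability tending to $1$, we have $\|A\|_{\rm op}=O(1)$ and $\max_{j\ge2}|(A\xi^D)_j|\le\log N$, and $\mu=\frac1N\sum_j\xi_j^{D+1}$ is bounded away from $0$. On this event we show deterministically that if $s\ge s_0$ is dominated, then so is $s+2$, and $|B_{s+2}|\ge|B_s|^{D^2}$. The constants in $O(\cdot)$ do not depend on $s$.

Write $B=B_s$, and let $c_f$ be the leading coefficient of $f$. By H\"older's inequality,
\[
\Big\|\frac{u^s}{c_fB^D}-\xi^D\Big\|+\Big\|\frac{v^s}{Dc_fB^{D-1}}-\xi^{D-1}\Big\|=O(\delta_0\sqrt N).
\]
The entries of $A\circ A$ are $O(1/N)$. So the entries of $(A\circ A)v^s$ are $O(|B|^{D-1})$, and the first of them is $Dc_fB^{D-1}(\mu+O(\delta_0))$. Since $(A\xi^D)_1=\sqrt N\mu$, we obtain
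\[
x^{s+1}=c_fB^D\sqrt N\big((1-D)\mu e_1+g+r\big),\qquad\|g\|_\infty\le\frac{\log N}{\sqrt N},\quad\|r\|=O(\delta_0).
\]
Thus $X=|x_1^{s+1}|\asymp|B|^D\sqrt N$, and $\theta'=u_1^{s+1}$ satisfies $|\theta'|\asymp X^D$. This gives $|B_{s+2}|\ge|B|^{D^2}$. For $j\ge2$, put $n_j=N^{-1/2}\log N+|r_j|\le1$. Then
\[
u_j^{s+1}=O(X^Dn_j^2),\qquad v_j^{s+1}=O(X^{D-1}n_j).
\]
So $u^{s+1}/\theta'=e_1+w+w'$, with $\|w\|=O(N^{-1/2}\log^2N)$ and $\|w'\|_1=O(\delta_0^2)$. This gives the second condition at time $s+2$. For the third, write
\[
\frac{x^{s+2}}{B_{s+2}}-\xi=\sqrt NAw+\sqrt NAw'-\frac{u^s\circ((A\circ A)v^{s+1})}{B_{s+2}} .
\]
The first term has Euclidean norm $O(\log^2N)$. The second has entries $O(\delta_0^2)$. The third has Euclidean norm $O(\log N)$, because $\|u^s\|=O(X)$ and $\|v^{s+1}\|_1=O(X^{D-1}\sqrt N\log N)$. The total $\ell^{2D}$ norm is $O(\log^2N+\delta_0^2N^{1/(2D)})$, as required.

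Since $\mu$ is bounded away from $0$, at every dominated time we have $\|x^s\|_\infty\ge c|B_s|$. We have also shown that $\|x^{s+1}\|_\infty\ge|B_s|^D$. So with $\mathbb Q$-probability at least $\frac12$, we have $\|x^t\|_\infty\ge cN^{D^{t-s_0}/4}$ for all $t\ge s_0$. By exchangeability and \eqref{eq:tilt},
\[
\E(x_i^t)^2=\frac1N\E\|x^t\|^2\ge\frac{c^2}{4N}\exp\Big(\frac{D^t\log N}{2D^{s_0}}-R^2\Big).
\]
For $D^t\ge R^2$ and large $N$, this exceeds $\exp(D^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Here we return to unnormalized instances. The polynomial $F(v)=\E f(\sqrt vZ)^2$ has $F(1)=1$ and $F'(1)=\nu>1$. Fix $v_*>1$ close to $1$, and let $v_n$ be its $n$th iterate under the local inverse of $F$. Then $v_n\to1$ geometrically, and
\[
v_{n+1}-1=\nu^{-1}(v_n-1)\big(1+O(v_n-1)\big).
\]
Hence $v_n-1=O(\nu^{-n})$. The initializations $\mathcal N(0,I_N)$ and $\mathcal N(0,v_{t-1}I_N)$ have $\tau_t^2=1$ and $\tau_t^2=v_*$, respectively. Their relative entropy is $O(N\nu^{-2t})\to0$. By Pinsker's inequality, their total variation distance tends to $0$. In both cases $x^t$ is the same function of $(A,x^0)$, so the same holds for the two laws of $x^t$.
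\end{proof}

In both counterexamples, the coefficients and the variances up to time $t$ are bounded. So the boundedness assumption of \cite{Kog} would not lengthen either horizon.

\section{AMP with Vanishing Third Moments}\label{sec:sym}

Theorems~\ref{thm:mom} and~\ref{thm:law}, and the obstruction in Theorem~\ref{thm:sharp}(ii), apply to every ensemble in Definition~\ref{def:amp}. Theorem~\ref{thm:sharp}(i) needs $c_*\ne0$, and this fails when the entries have zero third moment. For Gaussian or Rademacher matrices, we have therefore shown only that the moment horizon is at least $(1-o(1))\log N/((2D-1)\log D)$. We do not determine its exact value in that case.

\end{document}
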